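# The Cost of Cutting Off the Cut-Offs: Worst-Case Rates of Universal Fingerprinting Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary bias-based fingerprinting with additive, symbol-symmetric scores under the marking assumption. The number of users $n$ tends to infinity first, and then the coalition size $c$.

The interleaving log-likelihood decoder, used with the arcsine distribution and no cut-offs, has been reported to achieve the optimal code length $2c^2\ln n$. We show that against the worst attack it needs length $\kappa c^2\ln n$, for an explicit constant $\kappa\approx4.46$. An asymptotically optimal attack is majority voting in which a lone dissenter is followed with probability about $8.8/\sqrt c$. No cut-off and no overestimate of $c$ brings the constant down to $3$, and the same holds for the decoder of Oosterwijk et al.

We then give two repairs. The log-likelihood decoder does reach the constant $2$ if the encoder adds mass near $0$ and $1$. A new explicit score reaches $2+\varepsilon$ with the plain arcsine distribution, although neither encoder nor decoder depends on $c$. Within our class of schemes, none that is independent of $c$ attains $2$ itself.

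## I. Introduction

### A. Fingerprinting

A distributor gives each of $n$ users a copy of some content, marked with a personal binary word of length $\ell$. A coalition of $c$ users mixes its copies into a forgery, and the distributor wants to identify one of them. In the schemes descending from Tardos [1], each position has a secret bias $p$, and each user collects a score in each position. The biases follow the arcsine density, traditionally with the intervals $[0,\delta)$ and $(1-\delta,1]$ cut off:
$$f^{(\delta)}(p)=\frac{1}{(\pi-4\arcsin\sqrt\delta)\sqrt{p(1-p)}},\qquad f^*=f^{(0)}.$$

Laarhoven [2] proposed to drop the cut-offs and to score a user symbol $x$ against the forged symbol $y$ by
$$g(x,y,p)=\begin{cases}\ln\left(1+\frac{1-q}{cq}\right)&\text{if }x=y,\\ \ln\left(1-\frac1c\right)&\text{if }x\ne y.\end{cases}\tag{1}$$
Here $q=p$ if $y=1$, and $q=1-p$ if $y=0$.

The logarithm damps the score for $q\lesssim1/c$, so a soft cut-off has moved from the encoder into the decoder. We ask what this hidden cut-off costs, and whether one can do without any cut-off that depends on $c$.

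### B. Model

*1) Encoder.* An encoder is a distribution $f$ on $(0,1)$ that is invariant under $p\mapsto1-p$. The biases $P_1,\dots,P_\ell$ are drawn independently from $f$. Given the biases, the symbols $X_{j,i}$ are independent with mean $P_i$.

*2) Collusion channel.* An attack is any randomized map from the words of the $c\ge2$ colluders to a word $Y$ that obeys the marking assumption [3]: where all colluders hold the same symbol, $Y$ has that symbol. Let $Z_i$ be the number of ones they hold in position $i$.

A memoryless attack is a vector $\theta$, where $\theta_z=\mathbb P(Y_i=1\mid Z_i=z)$, $\theta_0=0$ and $\theta_c=1$. Examples are the interleaving attack $\theta_{\rm int}$, with entries $z/c$, and majority voting $\theta_{\rm maj}$, with ties broken by a fair coin.

*3) Decoder.* User $j$ receives the score $S_j=\sum_i g(X_{j,i},Y_i,P_i)$, for some function satisfying $g(x,y,p)=g(1-x,1-y,1-p)$. Let $Q_i$ be the bias of the symbol $Y_i$, as in (1). Up to a term common to all users, $S_j$ equals
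$$T_j=\sum_i\mathbf 1\{X_{j,i}=Y_i\}\,\Delta(Q_i),\qquad\Delta(p)=g(1,1,p)-g(0,1,p).$$
A *scheme* is a pair $(f,\Delta)$ with $0<\Delta<\infty$ and $\mathbb E[P\Delta(P)]<\infty$.

*4) Rate.* Take $n=\lceil e^{R\ell}\rceil$ and let $\ell\to\infty$. The rate $R_c$ of a scheme is the supremum of those $R>0$ for which some colluder outscores all innocent users with probability tending to $1$, uniformly over attacks. It is $0$ if there is no such $R$. The rate $R_c(\theta)$ against a single attack is defined likewise.

Only the ranking of the users matters in this definition. Upper bounds on $R_c$ therefore cover every threshold and every common normalization of the scores, even if these are chosen after seeing $Y$.

The *length constant* is the limit of $1/(c^2R_c)$ as $c\to\infty$. It is never below $2$, by (6) below. We say that a scheme, possibly depending on $c$, *achieves capacity* if its length constant is $2$.

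### C. Related work

Tardos [1] showed that the optimal length has order $c^2\ln n$. The symmetric version of his score has length constant $\pi^2/2\approx4.93$ with suitable cut-offs [4], [5]. The information-theoretic constant $2$ was identified by Amiri and Tardos [6] and by Huang and Moulin [7].

The simple capacity is achieved by Moulin's empirical mutual information decoder [8], which is not additive. By a theorem of Abbe and Zheng [9], it is also achieved by the score matched to the exact worst attack for the given $c$, as Meerwald and Furon [10] observed. That attack has to be found numerically [7], [11].

Oosterwijk, Škorić and Doumen [12] proposed the explicit score $h$, for which $\Delta(p)=1/p$. They argued from means and variances that it achieves capacity, and Ibrahimi et al. [13] studied it with cut-offs.

Laarhoven stated that (1) achieves capacity both with cut-offs [2, Proposition 1] and without them [2, Theorem 3]; see also [14]. He also conjectured that interleaving is asymptotically the best attack against (1) [2, Section III-C]. Later work builds on these decoders [15], [16] and quotes the constant $2$ for them [17].

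For unknown $c$, the scheme of [18] keeps one score for each candidate coalition size. It was remarked in [15, Section 4.2.2] that all known schemes need $c$ either in the score or in the cut-off.

### D. Contributions and outline

Table I lists our results. Theorems 1 and 2 disprove Proposition 1, Theorem 3 and the conjecture of Section III-C in [2]. They also show that, in the binary case and against all attacks, $h$ does not achieve capacity with any $f^{(\delta)}$. The results of [2] on known attacks are not affected.

**Table I.** Length constants against the worst attack.

| Encoder | Score | Uses $c$ | Length constant | Theorem |
|---|---|---|---|---|
| $f^*$ | (1) | yes | $\kappa\approx4.46$ | 1 |
| any $f^{(\delta)}$ | $h$, or (1) tuned to any $c_0\ge c$ | allowed | more than $3$ | 2 |
| $f^*$ with extra mass near $0$ and $1$ | (1) | yes | $2$ | 3 |
| $f^*$ | tangent score, $0<\omega<1$ | no | at most $2/\omega^2$ | 4 |
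| any fixed $f$ | any fixed $\Delta$ | no | more than $2$ | 5 |

Section II gives a formula for the rate of any scheme. Section III applies it to the interleaving decoder, and Section IV treats schemes that do not depend on $c$. The only numerical inputs are a few one-dimensional integrals, whose values are stated where they are used.

## II. The Rate of a Score Function

### A. An exact formula

Write $K(p,a)=\ln(1-p+pe^a)$ and $r_z=\mathbb P(Z=z)$. For $1\le z\le c$ and $s\ge0$, let
$$A_z(s)=\mathbb E\big[\,zs\Delta(P)-cK(P,s\Delta(P))\ \big|\ Z=z\,\big],$$
and put $A_0=+\infty$.

Let $W\ge1$ be the number of colluders who hold the output symbol. By symmetry, the law of $Q$ given $W=z$ is the law of $P$ given $Z=z$. Define
$$F(s,\theta)=\mathbb E\Big[\frac Wc\,s\Delta(Q)-K(Q,s\Delta(Q))\Big]=\frac1c\,\mathbb E A_W(s),$$
$$F(s)=\min_\theta F(s,\theta)=\frac1c\sum_{z=0}^c r_z\min\{A_z(s),A_{c-z}(s)\}.\tag{2}$$
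Both are concave in $s$ and vanish at $s=0$. The marking assumption gives $\mathbb P(Y=1\mid P=p)\le cp$. So for every $\theta$,
$$\mathbb P(Q\in dq)\le2\min\{1,cq\}\,f(dq),\tag{3}$$
and in particular $\mathbb E\Delta(Q)<\infty$.

The next lemma adapts the generalized mutual information of mismatched decoding [19], [20] to our model. Choosing the threshold conditionally on $Y$ and the biases follows Furon and Desoubeaux [21].

**Lemma 1.** *For every scheme,*
$$R_c(\theta)=\sup_{s\ge0}F(s,\theta),\qquad R_c=\sup_{s\ge0}F(s)=\min_\theta R_c(\theta).$$
*If $R>R_c(\theta)$, then under $\theta$ some innocent user outscores all colluders with probability tending to $1$.*

*Conversely, fix $\varepsilon_1\in(0,1)$ and accuse the users with*
$$T_j>\eta:=\inf_{s>0}\frac1s\Big[\ln\frac n{\varepsilon_1}+\sum_iK(Q_i,s\Delta(Q_i))\Big].\tag{4}$$
*Under any attack, the probability of accusing any innocent user is at most $\varepsilon_1$. If $R<R_c$, a colluder is accused with probability tending to $1$.*

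*Proof.* Let $L_j=sT_j-\sum_iK(Q_i,s\Delta(Q_i))$. Given $Y$ and the biases, an innocent user has $\mathbb Ee^{L_j}=1$, so $\mathbb P(L_j\ge t)\le e^{-t}$. This proves the claim about innocent users in (4).

Next condition on the colluders' words and on $Y$. The attack sees nothing but those words, so the $Q_i$ are independent, and the law of $Q_i$ is determined by $W_i$. The sum of the colluders' $L_j$ is thus a sum of independent terms, each having one of $c$ integrable laws. By the weak law of large numbers, it equals $\sum_iA_{W_i}(s)+o(\ell)$ in probability, uniformly over attacks.

Since $A_{W_i}\ge\min\{A_{Z_i},A_{c-Z_i}\}$, some colluder has $L_j\ge\ell F(s)-o(\ell)$. If $R<R'<F(s)$, then with probability tending to $1$ this colluder exceeds $R'\ell$ and no innocent user does. The colluder then also satisfies (4). For a single attack $\theta$, the same argument works with $F(s,\theta)$.

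For the upper bound, fix $\theta$ and $R>\sup_sF(s,\theta)$. Write $F(s,\theta)=s\mu-\Lambda(s)$, where
$$\mu=\mathbb E[W\Delta(Q)]/c,\qquad\Lambda(s)=\mathbb EK(Q,s\Delta(Q)).$$
Every colluder has $T_j/\ell\to\mu$. The derivative $\Lambda'$ is continuous and increases strictly to $\mathbb E\Delta(Q)>\mu$. So $F(\cdot,\theta)$ has a maximizer. Taking $s$ slightly above it gives $\Lambda'(s)>\mu$ and $s\Lambda'(s)-\Lambda(s)<R'$ for some $R'<R$.

Tilt the law of an innocent word by the density $e^{L_j}$. Under the tilted law, the event
$$\{T_j>\ell(\mu+\Lambda'(s))/2,\ \ L_j<R'\ell\}$$
has probability tending to $1$. Hence, outside a set of outputs and biases of vanishing probability, its true conditional probability is at least $e^{-R'\ell}/2$. The $n-c$ innocent users are conditionally independent, so with probability tending to $1$ the event occurs for one of them.

Finally, $F(s,\theta)$ is continuous, concave in $s$, and affine in $\theta$, which ranges over a compact convex set. Sion's minimax theorem [22] gives $\min_\theta\sup_sF=\sup_s\min_\theta F$. ∎

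Let $d$ be the binary relative entropy and let $p_a=pe^a/(1-p+pe^a)$. We will use the identity
$$xa-K(p,a)=d(x\|p)-d(x\|p_a).\tag{5}$$
It shows that $F(s,\theta)\le I(X_1;Y\mid P)$, where $X_1$ is a colluder's symbol.

Under interleaving, $Q$ has law $2qf(dq)$, and a colluder matches $Y$ with probability $q'=q+(1-q)/c$. Taylor's theorem gives
$$d(q'\|q)\le\frac{(q'-q)^2}{2q(1-q')}=\frac{1-q}{2qc(c-1)}.$$
Combining this with (5) and Pinsker's inequality, we get
$$F(s)\le F(s,\theta_{\rm int})\le\frac1{2c(c-1)}-2\,\mathbb E\big[(Q'-Q_{s\Delta(Q)})^2\big].\tag{6}$$

### B. The arcsine encoder

Under $f^*$, the law of $P$ given $Z=z$ is $\mathrm{Beta}(z+\frac12,c-z+\frac12)$. The following integration by parts is the one behind Tardos's analysis [1].

**Lemma 2.** *Let $f=f^*$ and $\varphi(p)=\sqrt{p(1-p)}\,\Delta(p)$. Suppose that $\varphi$ has a continuous integrable derivative on $(0,1)$, and that $\varphi(1^-)=0$. Then $cF(s,\theta)=\mathbb E\,b(Q)$, where*
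$$b(p)=-s\sqrt{p(1-p)}\,\varphi'(p)-c\big[K(p,s\Delta(p))-ps\Delta(p)\big].$$

*Proof.* For $1\le z\le c$, put $u(p)=p^z(1-p)^{c-z}$. Then $(z-cp)u=p(1-p)u'$, and $u\varphi$ vanishes at both endpoints. Therefore
$$\pi\int(z-cp)\,\Delta uf^*\,dp=\int u'\varphi\,dp=-\int u\varphi'\,dp .$$
This says that $A_z(s)=\mathbb E[b(P)\mid Z=z]$. ∎

## III. The Interleaving Decoder

Throughout this section we write $\lambda=(c-1)p$ and $a(\lambda)=\ln(1+1/\lambda)$. The score (1) has $\Delta(p)=a(\lambda)$.

### A. Without cut-offs

The rate is determined by two functions:
$$\rho(s)=\frac{s^2}2+\frac2\pi s(1-s),$$
$$B(s)=\frac2{\sqrt\pi}\int_0^\infty\Big[s\ln\Big(1+\frac1\lambda\Big)-\lambda\Big(\Big(1+\frac1\lambda\Big)^s-1\Big)\Big]\sqrt\lambda\,e^{-\lambda}\,d\lambda .$$
The first describes majority voting. It is strictly concave and increasing on $[0,1]$. The second describes positions where exactly one colluder holds the output symbol. It is strictly concave on $[0,1]$, with $B(0)=0$.

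Numerically, $B(0.38)\approx3.9\cdot10^{-4}$ and $B(0.39)\approx-7.0\cdot10^{-4}$. So $B$ has exactly one zero $s_*\approx0.384$ in $(0,1]$, and $B'(s_*)<0$.

For $c\ge\tau^2$, let $\theta^\tau$ be the following *lone dissenter attack*. If exactly one colluder disagrees with the others, output that colluder's symbol with probability $\tau/\sqrt c$. In all other cases use majority voting.

**Theorem 1.** *For the score (1) with the encoder $f^*$,*
$$\lim_{c\to\infty}c^2R_c=\rho(s_*)\approx0.224,$$
*so the length constant is $\kappa=1/\rho(s_*)\approx4.46$. The same limit holds for $c^2R_c(\theta^\tau)$ with $\tau=-\sqrt\pi\,\rho'(s_*)/B'(s_*)\approx8.8$.*

*Proof.* *Step 1: separating the boundary.* For $s\in[0,1]$, with $a=a(\lambda)$, let
$$\beta_s(\lambda)=s\Big(\frac1{1+\lambda}-\frac a2\Big)-\lambda(e^{sa}-1-sa).$$
Put $v=\lambda(e^{sa}-1)$. The function in Lemma 2 is
$$b(p)=s\Big[\frac{1-p}{1+\lambda}-\Big(\frac12-p\Big)a\Big]-c\Big[\ln\Big(1+\frac v{c-1}\Big)-\frac{s\lambda a}{c-1}\Big].$$
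We have $\frac{s\lambda}{1+\lambda}\le s\lambda a\le v\le s$, so these four quantities differ by at most $\frac1{1+\lambda}$. Expanding the logarithm and using $1+\lambda\le c$, we obtain, uniformly in $p$ and $s$,
$$b(p)=\beta_s(\lambda)+\frac{s^2}{2c}+O\Big(\frac1{c(1+\lambda)}\Big).$$
Under $f^*$, the mean of $1/(1+\lambda)$ is $c^{-1/2}$. So (3) gives, uniformly in $\theta$,
$$c^2F(s,\theta)=\frac{s^2}2+c\,\mathbb ED_W(s)+O(c^{-1/2}),\qquad D_z(s)=\mathbb E[\beta_s(\lambda)\mid Z=z].\tag{7}$$

*Step 2: the numbers $D_z$.* Substituting $\lambda=1/(e^a-1)$ gives
$$\frac{\beta_s(\lambda)}\lambda=\sum_{k\ge2}\Big[s\Big(1+(-1)^k-\frac k2\Big)-s^k\Big]\frac{a^k}{k!}.\tag{8}$$
The bracket equals $s(1-s)$ for $k=2$. Also $\beta_s=O(a)$ for $\lambda\le1$. Hence $\beta_s(\lambda)=s(1-s)/(2\lambda)+O(\lambda^{-2})$ on all of $(0,\infty)$. The Beta moments
$$\mathbb E[\lambda^{-1}\mid Z=z]=\frac c{(c-1)(z-\frac12)},\qquad\mathbb E[\lambda^{-2}\mid Z=z]=\frac c{(c-1)(z-\frac12)(z-\frac32)}$$
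now yield an absolute constant $C$ with
$$\Big|D_z(s)-\frac{s(1-s)}{2z}\Big|\le\frac C{z^2}\qquad(2\le z\le c).\tag{9}$$

For fixed $z\ge1$, dominated convergence gives
$$D_z(s)\to B_z(s):=\frac1{\Gamma(z+\frac12)}\int_0^\infty\beta_s(\lambda)\lambda^{z-1/2}e^{-\lambda}\,d\lambda .$$
The derivative of $a(\lambda)\lambda^{3/2}e^{-\lambda}$ integrates to zero. So $\frac1{1+\lambda}-\frac a2$ and $(1-\lambda)a$ have the same integral against $\sqrt\lambda e^{-\lambda}$, which shows that $B_1=B$.

We claim that
$$B_z(s)>0\qquad\text{for all }z\ge1\text{ and }0<s<s_*.\tag{10}$$
For such $s$, the bracket in (8) is positive for $k=2$ and negative for every $k\ge3$. Thus there is a $\lambda_0$ such that $\beta_s$ is negative below $\lambda_0$ and positive above it. Consequently
$$\int_0^\infty\beta_s(\lambda)\,(\lambda^{z-1}-\lambda_0^{z-1})\sqrt\lambda\,e^{-\lambda}\,d\lambda\ge0,$$
and (10) follows from $B(s)>0$.

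*Step 3: the upper bound.* Under majority voting, $W/c\ge\frac12$ converges in law to $\max\{P,1-P\}$. Substituting $p=\sin^2t$, we find
$$\mathbb E\frac1{\max\{P,1-P\}}=\frac4\pi\int_{\pi/4}^{\pi/2}\frac{dt}{\sin^2t}=\frac4\pi .$$
By (7) and (9), $c^2F(s,\theta_{\rm maj})\to\rho(s)$.

We have $r_1=\Gamma(c-\frac12)/(2\sqrt\pi\,\Gamma(c))\sim1/(2\sqrt{\pi c})$. The attack $\theta^\tau$ moves probability $2r_1\tau/\sqrt c\sim\tau/(\sqrt\pi c)$ from $W=c-1$ to $W=1$. Hence
$$c^2F(s,\theta^\tau)\to\rho(s)+\frac\tau{\sqrt\pi}B(s)\qquad(0\le s\le1).$$
For the stated $\tau$, this limit is strictly concave and has its maximum $\rho(s_*)$ at the interior point $s_*$.

The functions on the left are concave on $[0,\infty)$. So the convergence is locally uniform on $(0,1)$, and their maximizers over $[0,\infty)$ tend to $s_*$. By Lemma 1, $c^2R_c(\theta^\tau)\to\rho(s_*)$.

*Step 4: the lower bound.* Fix $0<s<s_*$ and put $D_0=+\infty$. The function $\chi(z)=s(1-s)/(2z)-C/z^2$ is decreasing beyond some $z_0\ge2$. For large $c$ we claim that
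$$\min\{D_z,D_{c-z}\}\ge\chi(c-z)\qquad(0\le z\le c/2).$$
For $D_{c-z}$ this is (9). For $D_z$ with $z\ge z_0$, it follows from (9) and monotonicity. For $1\le z<z_0$, it follows from (10), because $\chi(c-z)\to0$.

Minimizing (7) over $\theta$ therefore gives
$$c^2F(s)\ge\frac{s^2}2+c\,\mathbb E\chi(\max\{Z,c-Z\})-o(1)\to\rho(s).$$
Letting $s\uparrow s_*$ completes the proof. ∎

Theorem 1 allows the best possible threshold. With the fixed threshold $\ln(n/\varepsilon_1)$ on $S_j$, as in the sequential scheme of [15], the situation is worse. For the score (1) we have $K(p,\Delta(p))=\ln\frac c{c-1}$, so $L_j=S_j$ at $s=1$. A colluder's mean score per position is therefore $F(1,\theta)$. Since $B(1)\approx-0.221$, the attack of Theorem 1 makes this mean negative for large $c$.

### B. With cut-offs

One might try to restore the cut-offs, to replace $c$ in (1) by a larger value $c_0$, or to use $h$. After multiplication by a constant, which does not change the rate, all these scores satisfy
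$$\ln(1+1/\lambda)\le\Delta(p)\le1/\lambda.\tag{11}$$
Indeed, they have the form $t\ln(1+1/(t\lambda))$ with $t=(c_0-1)/(c-1)\ge1$, and $h$ is the limit $t\to\infty$.

**Theorem 2.** *For each $c$, choose any $\delta\in[0,\frac12)$ and any $\Delta$ satisfying (11). Then the schemes $(f^{(\delta)},\Delta)$ satisfy*
$$\limsup_{c\to\infty}c^2R_c\le\rho(3/5)=\frac9{50}+\frac{12}{25\pi}<\frac13 .$$
*If $c\delta\to\infty$, then $c^2R_c\to0$.*

*Proof.* Passing to a subsequence, we may assume that $\delta$ converges and that $c\delta\to k\in[0,\infty]$.

*Step 1: majority voting, when $\delta\to0$.* Let $G(p)=\mathbb P(Y=1\mid P=p)$ under majority voting. Since $\mathbb E[(Z-cp)Y\mid P=p]=p(1-p)G'(p)$,
$$c^2F(s,\theta_{\rm maj})=2cs\int p(1-p)\Delta\,G'f^{(\delta)}dp-2c^2\int G\,[K(p,s\Delta)-ps\Delta]\,f^{(\delta)}dp.$$

Evaluate this along any convergent sequence $s_c\to s$. The density $G'$ is a mixture of at most two Beta densities, each with both parameters $c/2+O(1)$. By (11), the first term therefore has upper limit at most $2s\cdot\frac12f^*(\frac12)=2s/\pi$.

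The second integrand is nonnegative. For $p>\frac12$ we have $G\to1$ and $c\Delta\to1/p$. By Fatou's lemma, the subtracted term has lower limit at least
$$s^2\int_{1/2}^1\frac{1-p}pf^*dp=\Big(\frac2\pi-\frac12\Big)s^2.$$
Thus
$$\limsup c^2F(s_c,\theta_{\rm maj})\le\rho(s).\tag{12}$$

*Step 2: the case $k<\infty$.* Take $s=3/5$ and let $\xi(p)=s\Delta(p)-cK(p,s\Delta(p))$. Substituting $p=u/c$ gives
$$\pi\sqrt c\;r_1A_1(s)=(1+o(1))\int_{c\delta}^{c(1-\delta)}\xi(u/c)\,\sqrt u\,(1-u/c)^{c-3/2}\,du.\tag{13}$$

For $u\le1$, identity (5) gives $\xi\le c\,d(\frac1c\|\frac uc)$. This bound lies between $0$ and $-\ln u$, and it tends to $u-1-\ln u$.

For $u>1$, the map $t\mapsto t-cK(u/c,t)$ vanishes at $0$ and decreases for $t\ge0$. By (11), $\xi$ is at most its value at $t=sa(\lambda)$. That value is nonpositive and tends to $-\psi(u)$, where
$$\psi(u)=u\big((1+1/u)^{3/5}-1\big)-\tfrac35\ln(1+1/u)>0 .$$

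Apply dominated convergence on $(0,1)$ and Fatou's lemma on $(1,\infty)$. If $k>1$, the upper limit of (13) is at most $-\int_k^\infty\psi(u)\sqrt ue^{-u}du<0$. If $k\le1$, it is at most
$$\int_0^1(u-1-\ln u)\sqrt u\,e^{-u}du-\int_1^\infty\psi(u)\sqrt u\,e^{-u}du\approx0.140-0.148<0 .$$
In both cases $r_1A_1(s)\le-\Omega(c^{-1/2})$.

On the other hand, $K(p,t)\le t$ for $t\ge0$. Together with (11) this gives
$$r_{c-1}A_{c-1}(s)\ge-\frac c{c-1}\,\mathbb E[P^{c-2}(1-P)]\ge-\frac c{(c-1)^2}.$$

Consider the attack that always follows a lone dissenter and otherwise votes by majority. It shows that
$$c^2F(3/5)\le c^2F(3/5,\theta_{\rm maj})+2c\,(r_1A_1-r_{c-1}A_{c-1})\to-\infty .$$
Since $F$ is concave and $F(0)=0$, its supremum is attained in $[0,3/5]$ for large $c$. The bound now follows from (12), because $\rho$ is increasing there.

*Step 3: the case $k=\infty$ and $\delta\to0$.* Let the colluders output the minority symbol whenever between $1$ and $c\delta$ of them hold it, and vote by majority otherwise. As $K(p,t)\ge pt$,
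$$cF(s,\theta)\le s\,\mathbb E[(W-cQ)\Delta(Q)].$$
Under majority voting the expectation is $O(1/c)$, by Step 1. The modification adds
$$2\,\mathbb E\big[(Z-cP)\,(\Delta(P)+\Delta(1-P))\,\mathbf 1\{1\le Z\le c\delta\}\big].$$
The integrand is nonpositive because $P\ge\delta$.

The event $P\le\delta+\sqrt{\delta/c}$ has probability $\Omega(c^{-1/2})$, and on it $\Delta(P)=\Omega(1/(c\delta))$. Given such a $P$, the Berry–Esseen theorem shows that $1\le Z\le c\delta-\sqrt{c\delta}$ with probability bounded away from $0$. So the added term is at most $-\Omega(1/(c\sqrt\delta))$. It dominates, and $R_c=0$ for large $c$.

*Step 4: the case $\lim\delta>0$.* Let the colluders toss a fair coin whenever they hold both symbols. Then
$$R_c\le I(X_1;Y\mid P)\le I(Z;Y\mid P)\le\mathbb P(Z\in\{0,c\})\ln2\le2(1-\delta)^c .$$
This is exponentially small in $c$. ∎

### C. Reversing the cut-offs

Against the arcsine encoder, the attack works because a rare symbol earns its holders too little score on average. That score rises if extreme biases are made more likely, which is the opposite of imposing a cut-off.

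**Theorem 3.** *Let $f^\circ$ be the $\mathrm{Beta}(\frac1{20},\frac1{20})$ distribution and let $\alpha=c^{-1/3}$. With the encoder $(1-\alpha)f^*+\alpha f^\circ$, the score (1) satisfies*
$$c^2R_c\ge c^2F(1)\ge\tfrac12-O(c^{-1/3}).$$
*It therefore achieves capacity, and it does so with the fixed threshold $\ln(n/\varepsilon_1)$ on $S_j$.*

*Proof.* Take $s=1$. Then $L_j=S_j$, so the statement about the threshold follows from the proof of Lemma 1. Moreover,
$$A_z=z\,\mathbb E[a(\lambda)\mid Z=z]-c\ln\frac c{c-1}.$$

First consider a $\mathrm{Beta}(\nu,\nu)$ encoder with $0<\nu\le\frac12$. Using $a\ge\lambda^{-1}-\frac12\lambda^{-2}$ and the moments of $\mathrm{Beta}(z+\nu,c-z+\nu)$, we get for $z\ge3$
$$z\,\mathbb E[a\mid Z=z]\ge\frac{c+2\nu-1}{c-1}\left(1+\frac{(\frac12-\nu)z-(1-\nu)(2-\nu)}{(z+\nu-1)(z+\nu-2)}\right).\tag{14}$$

Mark the quantities belonging to $f^*$ and $f^\circ$ by $*$ and $\circ$. We have $\frac c{c-1}-c\ln\frac c{c-1}\ge\frac1{2c}$, and always $A_z\ge-2$. So (14) with $\nu=\frac12$ gives an absolute constant $C$ with
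$$A_z^*\ge\frac1{2c}-\frac C{z^2}\qquad(1\le z\le c).$$

For $\nu=\frac1{20}$ and $z\ge5$, the right side of (14) is at least $1+0.07/z$. For $1\le z\le4$, the law of $\lambda$ given $Z=z$ tends to the Gamma law of shape $z+\nu$. Fatou's lemma and Frullani's integral give
$$\liminf_{c\to\infty}z\,\mathbb E[a\mid Z=z]\ge z\int_0^\infty\frac{1-e^{-t}}{t(1+t)^{z+\nu}}\,dt\ge\frac z{z+\nu}+\frac z{2(z+\nu+1)(z+\nu+2)}>1.03 .$$
The middle step uses $\frac{1-e^{-t}}t\ge\frac1{1+t}+\frac t{2(1+t)^3}$, a consequence of $e^t\ge1+t+t^2/2$. Thus for large $c$,
$$A_z^\circ\ge\frac{0.03}z-\frac1{c-1}\qquad(1\le z\le c).$$

The beta-binomial probabilities satisfy, uniformly in $1\le z\le c$,
$$\frac{r_z^\circ}{r_z^*}=\Theta\left(\Big(\frac{c^2}{(z+1)(c-z+1)}\Big)^{9/20}\right)=\Omega\big((c/z)^{9/20}\big).$$
Since $\alpha c^{9/20}\to\infty$, for large $c$ we have $0.03\,\alpha r_z^\circ/z\ge Cr_z^*/z^2$ for all these $z$. For the mixture it follows that
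$$r_zA_z=(1-\alpha)r_z^*A_z^*+\alpha r_z^\circ A_z^\circ\ge\frac{(1-\alpha)r_z^*}{2c}-\frac{\alpha r_z^\circ}{c-1}.$$
The right side is invariant under $z\mapsto c-z$. Inserting it into (2) gives $cF(1)\ge\frac{1-\alpha}{2c}-\frac\alpha{c-1}$. ∎

## IV. Decoding Without the Coalition Size

### A. The tangent decoder

The scheme of Theorem 3 uses $c$ in both the encoder and the score. We now remove it from both.

If $K$ is replaced by its quadratic approximation, the function $b$ of Lemma 2 becomes
$$-s\sqrt{p(1-p)}\,\varphi'-cs^2\varphi^2/2.$$
When this is constant in $p$, all attacks are equally good. Requiring such invariance of the score moments is a known design principle [1], [23]. Here it leads to a Riccati equation, which is solved by a tangent.

For $0<\omega<1$, define
$$\Delta_\omega(p)=\frac{\tan(\omega\arccos\sqrt p)}{\sqrt{p(1-p)}}.$$
This is the symmetric Tardos score [4], with position $i$ weighted by $\tan(\omega\arccos\sqrt{Q_i})$. The excluded value $\omega=1$ gives $h$.

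**Theorem 4.** *Fix $0<\omega<1$. The scheme $(f^*,\Delta_\omega)$ has $R_c>0$ for every $c\ge2$, and*
$$c^2R_c\ge\frac{\omega^2}2-O_\omega\Big(\frac1{\ln^2c}\Big).$$
*The encoder, the score and the threshold (4) are all independent of $c$.*

*Proof.* Here $\varphi=\tan(\omega\arccos\sqrt p)$ is bounded and monotone, and $\varphi(1)=0$. It satisfies
$$-\sqrt{p(1-p)}\,\varphi'=\frac\omega2(1+\varphi^2).$$
For fixed $c$, Lemma 2, (3) and dominated convergence give $cF(s)\ge s\omega/2-o(s)$ as $s\downarrow0$. Hence $R_c>0$.

Now take $s=\omega/c$ and write $t=s\Delta_\omega(p)$. Since $cp(1-p)t^2/2=\omega^2\varphi^2/(2c)$, Lemma 2 gives, for every $\theta$,
$$c^2F(s,\theta)=\frac{\omega^2}2-c^2\,\mathbb E\,\mathcal E(Q),\qquad\mathcal E(p)=K(p,t)-pt-\frac{p(1-p)t^2}2 .$$

There is a constant $M=M(\omega)$ with $t\le M/(c\sqrt p)$. We use two bounds on the error:

- $\mathcal E\le K(p,t)\le t$.
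- $\mathcal E\le pt^3e^t/6$, which follows from Bennett's bound $K(p,t)-pt\le p(1-p)(e^t-1-t)$.

Put $L=\frac14\ln c$ and $p_0=M^2/(cL)^2$. For $p\ge p_0$ we have $t\le L$. By (3) and $\min\{1,cp\}\le\sqrt{cp}$, this range contributes to $c^2\,\mathbb E\,\mathcal E(Q)$ at most
$$2c^2\int_0^1\sqrt{cp}\;\frac{pM^3e^L}{6c^3p^{3/2}}\,f^*dp=\frac{M^3}{3}c^{-1/4}.$$
Again by (3), the range $p<p_0$ contributes at most
$$2c^2\int_0^{p_0}cp\,\frac M{c\sqrt p}\,f^*dp=O(Mc^2p_0)=O(M^3/L^2).$$
Both bounds are uniform in $\theta$, so Lemma 1 completes the proof. ∎

The last estimate explains why no cut-off is needed. The score is unbounded, but the marking assumption limits how often a symbol with a tiny bias can appear in the forgery. The threshold (4) accounts for the positions where one does appear.

### B. The constant 2 is not attained

Theorem 4 comes arbitrarily close to capacity. Yet its limiting score is $h$, which by Theorem 2 has length constant above $3$. No other fixed scheme closes the gap.

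**Theorem 5.** *If the scheme $(f,\Delta)$ does not depend on $c$, then $\limsup_{c\to\infty}c^2R_c<\frac12$.*

*Proof.* Suppose not. By Lemma 1 and (6), along a subsequence there are $s_c$ such that both $c^2F(s_c)$ and $c^2F(s_c,\theta_{\rm int})$ tend to $\frac12$.

*Step 1: the score is $h$.* By (6), $c\,(Q'-Q_{s_c\Delta(Q)})\to0$ in mean square under the fixed law $2qf(dq)$. Along a further subsequence,
$$q_{s_c\Delta(q)}=q+\frac{1-q}c+o(1/c)\qquad\text{for $f$-almost every }q.$$
Taking log-odds gives $cs_c\Delta(q)\to1/q$ almost everywhere. After rescaling $\Delta$, we may therefore assume that $\Delta(p)=1/p$ and $cs_c\to1$.

*Step 2: the encoder is $f^*$.* Let $\psi$ be smooth and supported in $[2\zeta,1-2\zeta]$ for some $\zeta>0$. Scale it so that $0\le p\pm\psi(p)\le1$. Put $\theta_z=z/c+\psi(z/c)$ and $\xi(z,p)=zs_c/p-cK(p,s_c/p)$. Then
$$c^2\big[F(s_c,\theta)-F(s_c,\theta_{\rm int})\big]=c\,\mathbb E\big[\psi(Z/c)\big(\xi(Z,P)-\xi(c-Z,1-P)\big)\big].\tag{15}$$

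Biases outside $[\zeta,1-\zeta]$ contribute $o(1)$. Indeed, $|\xi(z,p)|\le cs_c/p$, while for such biases
$$\mathbb P(\psi(Z/c)\ne0\mid P=p)\le c\min\{p,1-p\}\,e^{-\Omega(c)}.$$

Uniformly for $p\in[\zeta,1-\zeta]$,
$$c\big[\xi(z,p)-\xi(c-z,1-p)\big]=cs_c\,\frac{z-cp}{p(1-p)}-\frac{1-2p}{2p(1-p)}+o(1).$$
Also $\mathbb E[\psi(Z/c)(Z-cp)\mid P=p]\to p(1-p)\psi'(p)$ uniformly. So (15) tends to
$$J(\psi)=\int\Big[\psi'(p)-\frac{1-2p}{2p(1-p)}\,\psi(p)\Big]f(dp).$$

Since $F(s_c,\theta)\ge F(s_c)$, we have $J(\psi)\ge0$. The same holds for $-\psi$, so $J(\psi)=0$. Writing $\psi=\sqrt{p(1-p)}\,\chi$, this becomes
$$\int\chi'(p)\sqrt{p(1-p)}\,f(dp)=0$$
for every smooth $\chi$ with compact support in $(0,1)$. Hence $\sqrt{p(1-p)}\,f(dp)$ is a multiple of Lebesgue measure, that is, $f=f^*$.

The scheme is thus $h$ with the encoder $f^*$. Theorem 2 with $\delta=0$ gives $\limsup c^2R_c<\frac13$, a contradiction. ∎

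## V. Discussion

### A. Why the tails matter

The argument for [2, Theorem 3] treats biases near $0$ and $1$ as negligible because their contribution to the score moments tends to zero. That contribution has to be compared with a rate of order $c^{-2}$.

Positions with a lone dissenter have probability of order $c^{-1/2}$, and each one can change the coalition's total score by a constant. Per colluder and per position this is of order $c^{-3/2}$. Using a fraction of order $c^{-1/2}$ of these positions is therefore enough to change the leading constant.

The theorem of Abbe and Zheng [9] concerns the score matched to the exact worst attack for each $c$. Theorem 1 shows that this attack cannot be replaced by its large-$c$ limit.

### B. Small coalitions

Our negative results are asymptotic. The attack of Theorem 1 needs $\tau/\sqrt c\le1$, that is, about $80$ colluders or more. It is thus consistent with good simulated performance of (1) for small coalitions. For any given $c$, the exact rate can be computed from (2) by maximizing a concave function of one variable.

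## VI. Open Problems

### A. The joint interleaving decoder

The proof of [2, Theorem 7] reduces the joint interleaving decoder to the simple one, and so relies on the statement disproved here. We have not determined the worst-case rate of the joint decoder.

### B. Finite code lengths

We have only studied rates. The best choice of $\omega$ for given $n$, given error probabilities and a given range of coalition sizes remains open.

### C. Larger alphabets

For non-binary codes, the Riccati equation of Section IV becomes a system of equations on the simplex. It would be interesting to know whether it has solutions that give analogues of Theorem 4.
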